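\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Infomax in the presence of weak sources:\\ when it separates, and how accurately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the separation of $m$ strong sources by infomax, that is by global minimization of the mutual information between the outputs, when the signal also contains weak sources of amplitude $\eps\to0$. Let the strong sources share a non-Gaussian law of finite variance. We prove that infomax separates them in the limit, for all weak sources that have finite differential entropy and span the $m$ channels, if and only if this law is not a discrete law of finite entropy. For unequal laws we give a criterion which is exact unless some source has no density and yet has full information dimension. With finitely valued strong sources, infomax can converge to the matrix that separates the \emph{weak} sources. Under moment assumptions we then obtain the $\eps^2$ correction to the optimal couplings in closed form, for sources of finite Fisher information and, if the weak sources are Gaussian and span the channels, for arbitrary densities. Finally, for non-Gaussian sources whose channels are all correlated by the weak sources, and again under moment assumptions, the residual redundancy is of order $\eps^4$ if and only if all Fisher informations are finite.
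\end{abstract}

\section{Introduction}

The reference criterion for Blind Source Separation (BSS) is the mutual information between the outputs, or redundancy. If at most one source is Gaussian, it vanishes only at the separating matrices \cite{comon,forre}. Its minimization is what the infomax principle prescribes for a network with adapted transfer functions and vanishing output noise \cite{np,bellsej}, and it is also the target of maximum likelihood with unknown source densities \cite{cardoso}. Real signals, however, contain more sources than one tries to extract. Nadal, Korutcheva and Aires \cite{nka} considered $m$ strong sources together with weak ones of amplitude $\eps$. They showed that projecting onto $m$ principal components leaves a mixture of the strong sources plus a noise of order $\eps$. They then argued, by a formal expansion, that this noise is harmless: the optimal couplings have no correction of order $\eps$, and the information is affected only at order $\eps^4$.

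Such an expansion presupposes smooth densities, and an optimum that stays close to the noiseless one. But sources are often bounded, sparse or discrete, and mutual information is not continuous under small perturbations. The related results that we know of concern the bias of particular algorithms with smooth nonlinearities \cite{douglas,koldovsky}, local expansions of the entropy \cite{pham}, spurious \emph{local} minima for noiseless multimodal sources \cite{vrins}, and identifiability under unknown noise \cite{gassiat}. They do not say where the global optimum of the criterion goes when weak sources are present.

Here we address this question for sources with arbitrary laws of finite variance. Weak sources turn out not to be always harmless. For identically distributed strong sources, and non-degenerate weak ones, there is exactly one obstruction besides Gaussianity: a discrete law of finite entropy. Sparse sources, and even sources living on a Cantor set, are safe. On the other hand, two equally strong binary sources whose mixing vectors make an angle of less than $41^\circ$ are not separated in white sensor noise, however small. We also find that the two predictions of \cite{nka} have very different ranges of validity. The one on the couplings needs no smoothness when the weak sources are Gaussian, whereas the $\eps^4$ law needs finite Fisher information.

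Section \ref{sec:model} sets up the model. In section \ref{sec:stab} we determine when infomax separates the strong sources. In section \ref{sec:bias} we compute the optimal couplings at order $\eps^2$, and in section \ref{sec:red} the residual redundancy. Section \ref{sec:discrete} shows what infomax extracts when it fails.

\section{The Model}
\label{sec:model}

\subsection{Strong and weak sources}

As in \cite{nka}, the signal is an $N$-dimensional mixture $M_0s+\eps M_1t$, with $M_0$ of rank $m\ge2$. The strong sources $s=(s_1,\dots,s_m)$ are independent, centred and of unit variance, and at most one of them is Gaussian. The vector $t$ of the $N-m$ weak sources is centred, has identity covariance and is independent of $s$.

The span of the $m$ largest principal components tends to the range of $M_0$. For small $\eps$ the projected signal is therefore $MY$, where $M$ is an invertible $m\times m$ matrix and
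\begin{equation}
Y=s+\eps w,\qquad w=A_\eps t,\qquad A_\eps\to A=(M_0^TM_0)^{-1}M_0^TM_1 .
\label{model}
\end{equation}
Any matrix $A$ can occur. We will only use that $A_\eps\to A$, so additive sensor noise is covered as well. We write $B=AA^T$ for the limiting covariance of $w$.

We denote by $h$ the differential entropy, by $I$ the mutual information, by $D$ the relative entropy, and by $G$ a standard Gaussian variable or vector independent of everything else. The Shannon entropy $H(X)=I(X;X)$ is infinite whenever $X$ is not discrete. We call the weak sources \emph{regular} if $A$ has rank $m$ and $h(t)>-\infty$.

\subsection{The redundancy}

The redundancy $R(U)$ of a random vector is the relative entropy of its law with respect to the product of its marginals. A network with couplings $J$ has potentials $WY$, where $W=JM$. In the regime of \cite{np,nka} the information it conveys is a constant minus $R(WY)$. We thus define an \emph{infomax solution} $W_\eps$ as a global minimizer of $R(WY)$. The order and the scale of the rows are irrelevant, and rows have unit length unless stated otherwise.

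Let $\Per$ be the set of signed permutation matrices. We say that infomax \emph{separates} if the distance from $W_\eps$ to $\Per$ tends to $0$ with $\eps$, for every choice of minimizers. We say that infomax is \emph{stable} for given strong sources if it separates for all regular weak sources.

We use the following standard facts (see \cite{pw}, and \cite{comon} for the fourth).
\begin{itemize}
\item[(R1)] $I$ and $R$ are lower semicontinuous under weak convergence. In particular $W_\eps$ exists.
\item[(R2)] $R(U+V)\le R(U)+R(V)$ for independent vectors $U,V$.
\item[(R3)] If $U$ is split into two blocks, then $R(U)=R(U')+R(U'')+I(U';U'')$.
\item[(R4)] If $R(Ws)=0$, then $W\in\Per$.
\item[(R5)] If $U$ has finite variance and finite $h(U)$, and $V\to0$ in $L^2$ is independent of $U$, then $h(U+V)\to h(U)$.
\end{itemize}
When $h(Y)>-\infty$, the redundancy is infinite for singular $W$, and otherwise
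\begin{equation}
R(WY)=\sum_i h\big((WY)_i\big)-\ln|\det W|-h(Y).
\label{Rh}
\end{equation}

For regular weak sources $h(w)$ is bounded below as $\eps\to0$: complete $A_\eps$ by fixed rows into an invertible matrix and use the subadditivity of $h$. Hence (\ref{Rh}) applies, $R(w)$ is bounded, and by (R2)
\begin{equation}
R(W_\eps Y)\le R(Y)\le R(w)=O(1).
\label{bounded}
\end{equation}

One case is immediate. If all $h(s_\alpha)$ are finite, then $R(Y)\le\sum_\alpha[h(Y_\alpha)-h(s_\alpha)]\to0$. By (R1) and (R4), infomax then separates for any weak sources, regular or not. In general $R(Y)$ does not tend to $0$, and other matrices compete with the separating ones.

\section{Stability of infomax}
\label{sec:stab}

\subsection{Absorption of one source by another}

For $\beta\ne\alpha$, we say that $s_\alpha$ \emph{absorbs} $s_\beta$ if
\begin{equation}
I(s_\beta\,;\,s_\alpha+c\,s_\beta)<\infty\qquad\mbox{for some }c\neq0 .
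\label{absorb}
\end{equation}
One can then add a multiple of $s_\beta$ to the output carrying $s_\alpha$ at a finite cost.

\begin{lemma}\label{lem:atom}
A source with $H<\infty$ is absorbed by every other source. A source having an atom absorbs only sources with $H<\infty$.
\end{lemma}

\begin{proof}
The information in (\ref{absorb}) is at most $H(s_\beta)$. If $s_\alpha$ has an atom $a$ of mass $p$, revealing whether $s_\alpha=a$ gives $pH(s_\beta)\le I(s_\beta;s_\alpha+cs_\beta)+\ln2$.
\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that $H(s_\alpha)=\infty$ for all $\alpha$, and that $R(Ws)<\infty$. Then $W$ is invertible. Moreover, if $s_\alpha$ absorbs no other source, one row of $W$ is $\pm e_\alpha$, where $e_\alpha$ is the $\alpha$-th basis vector.
\end{lemma}

\begin{proof}
If $W$ is singular, some output $U_i$ is a function of the others, and $H(U_i)\le R(Ws)<\infty$ by (R3). Any source entering $U_i$ has entropy at most $H(U_i)$, a contradiction.

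We may therefore order the rows so that all $W_{\alpha\alpha}\ne0$. Let $Z=s+\sigma G$, and let $Z_{-\alpha}$ denote $Z$ without its component $\alpha$. Then
\[
\sum_\alpha I\big(Z_{-\alpha};(WZ)_\alpha\big)
=\sum_\alpha\big[h((WZ)_\alpha)-h(W_{\alpha\alpha}Z_\alpha)\big]
=R(WZ)+\ln\frac{|\det W|}{\prod_\alpha|W_{\alpha\alpha}|}.
\]
By (R2), $R(WZ)\le R(Ws)+R(WG)$, which is finite and independent of $\sigma$. Letting $\sigma\to0$ gives $I(s_{-\alpha};(Ws)_\alpha)<\infty$. If $W_{\alpha\beta}\neq0$ for some $\beta\ne\alpha$, conditioning on the remaining sources gives (\ref{absorb}) with $c=W_{\alpha\beta}/W_{\alpha\alpha}$.
\end{proof}

\subsection{A criterion for stability}

The (lower) information dimension of a source \cite{wuverdu} is
\[
d(s_\alpha)=\liminf_{\sigma\to0}\frac{I(s_\alpha;s_\alpha+\sigma G)}{\ln(1/\sigma)}\in[0,1].
\]
A source with an atom of mass $p$ has $d\le1-p$, as one sees by revealing whether it sits on the atom.

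\begin{theorem}\label{th:criterion}
(a) If every source which absorbs another one has a density, infomax is stable.

(b) If a source with $d<1$ absorbs another one, infomax is not stable. More precisely, there is an invertible $A$ such that infomax does not separate with $m$ Gaussian weak sources and any $A_\eps\to A$.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\mathcal D$ be the set of sources having a density, and $\mathcal S$ the set of the others. We first show that the channels in $\mathcal D$ decouple. For $\beta\in\mathcal D$, write the law of $s_\beta$ as a mixture of two laws. The first is that of a bounded variable $s'$ with a bounded density, and the second has an arbitrarily small weight $\eta$. Revealing which of the two is used, we get
\[
I(Y_\beta;Y_{-\beta})\le I(Y_\beta;w_{-\beta})\le\big[h(s'+\eps w_\beta)-h(s')\big]+\eta R(w).
\]
By (R5) the left side tends to $0$. Hence by (R3)
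\begin{equation}
R(Y)=R(Y_{\mathcal S})+o(1).
\label{decouple}
\end{equation}

Let $W_\eps\to W_0$ along a subsequence. By (R4) it suffices to show that $R(W_0s)=0$. If some source has $H<\infty$, all the others absorb it and so have densities. Then $\mathcal S$ has one element, $R(Y)\to0$, and we conclude by (R1).

Otherwise Lemma \ref{lem:finite} applies to $W_0$, because of (\ref{bounded}) and (R1). Thus $W_0$ is invertible, and we can arrange that its row $\alpha$ is $e_\alpha$ for all $\alpha\in\mathcal S$. Let $W'$ be obtained from $W_\eps$ by replacing the rows in $\mathcal D$ by those of the identity $\Id$. Let $W''$ be obtained by doing this for the rows in $\mathcal S$ instead. Then $W'\to\Id$ and $W''\to W_0$. The pair $(W',W'')$ has the same rows as the pair $(W_\eps,\Id)$, so by (\ref{Rh})
\[
R(W'Y)+R(W''Y)=R(W_\eps Y)+R(Y)+o(1).
\]
Since $W_\eps$ is a minimizer, $R(W''Y)\le R(Y)+o(1)$. Put $U=W_\eps Y$. By (R3) and (\ref{decouple}), this inequality reads
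\[
I(Y_{\mathcal S};U_{\mathcal D})+R(U_{\mathcal D})\le o(1).
\]
By (R1), the components of $(W_0s)_{\mathcal D}$ are independent, and jointly independent of $s_{\mathcal S}$. Thus $R(W_0s)=0$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $d(s_\alpha)<1$, let $I_0<\infty$ be the information in (\ref{absorb}), and put $z=e_\alpha+ce_\beta$. Let $P$ be the orthogonal projection onto $z^\perp$. For a small $\lambda>0$, choose $A$ with
\[
B=P+\lambda^2zz^T/(2|z|^4),\qquad\mbox{so that }z^TBz=\lambda^2/2 .
\]
The function $f(\sigma)=h(s_\alpha+\sigma G)$ is nondecreasing, and $f(\sigma)-\ln\sigma$ is nonincreasing. For small $\eps$, data processing gives
\[
h(z\cdot Y)\le f(\lambda\eps)+I_0 .
\]

Since $Pe_\alpha\neq0$, there are $r>0$ and $b\in(0,1)$, depending only on $c$ and $m$, with the following property. If $W$ is within distance $r$ of $\Id$, then its row $\alpha$, say $u$, satisfies $u_\alpha\ge1/2$ and $|Pu|\ge2b$, and replacing $u$ by $z$ multiplies $|\det W|$ by at least $1/2$. For small $\eps$,
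\[
h(u\cdot Y)\ge h(u_\alpha s_\alpha+b\eps G)\ge f(\eps)-\ln(2/b).
\]
If such a $W$ is a minimizer, replacing $u$ by $z$ cannot decrease (\ref{Rh}), and therefore
\[
f(\eps)-f(\lambda\eps)\le C:=I_0+\ln(4/b).
\]
If infomax separated, this would hold for all $\eps\le\eps_0$. Iterating would give $f(\lambda^n\eps_0)\ge f(\eps_0)-nC$, and hence $d(s_\alpha)\ge1-C/\ln(1/\lambda)$. As $C$ does not depend on $\lambda$, this is false for small $\lambda$.
\end{proof}

\subsection{Sources with a common law}

Theorem \ref{th:criterion} leaves undecided an absorbing source which has dimension $1$ but no density. We now show that such a source cannot absorb a copy of itself.

\begin{lemma}\label{lem:pure}
Let $X,X'$ be independent, with the same law $\mu$ of finite variance. If $I(X';X+cX')<\infty$ for some $c\ne0$, then either $H(X)<\infty$ or $\mu$ has a density.
\end{lemma}

The first step below is an entropy sumset inequality of the kind studied in \cite{km}. The rest adapts the idea of the Weil--Mackey converse to Haar's theorem \cite{mackey}, and ends with Plessner's characterization of densities \cite{plessner}.

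\begin{proof}
We first reduce to $c=1$. Let $I_0$ be the given information and $X''$ a third copy. By data processing, adding $cX'$ and then $cX''$ to $X+\sigma G$ raises its entropy by at most $I_0$ each time. Thus
\[
h(X+\sigma G)+2I_0\ \ge\ h\big(c(X'+X'')+\sigma G\big)\ \ge\ h(X'+X''+\sigma G)-\big|\ln|c|\big| .
\]
So $I(X';X+X'+\sigma G)$ is bounded as $\sigma\to0$, and $I(X';X+X')<\infty$ by (R1).

Let $\mu_x$ be the translate of $\mu$ by $x$, and let $v(a)\in[0,1]$ be the total variation distance between $\mu_a$ and $\mu$. The function $v$ is even and subadditive. As the information is finite, for $\mu$-almost every $x$ the measure $\mu_x$ has a density with respect to $\mu*\mu$. This density is a measurable function of $x$ with values in the separable space $L^1(\mu*\mu)$. By Lusin's theorem it is uniformly continuous on a compact set $K$ with $\mu(K)>3/4$. Hence there is a nondecreasing $\omega$, tending to $0$ at $0$, such that
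\begin{equation}
a\in K-K\ \Longrightarrow\ v(a)\le\omega(|a|).
\label{imp1}
\end{equation}
On the other hand, if $v(a)\le1/2$ then $\mu(K+a)>1/4$, so $K+a$ meets $K$:
\begin{equation}
v(a)\le1/2\ \Longrightarrow\ a\in K-K .
\label{imp2}
\end{equation}

If $\mu$ has an atom, then $H(X)<\infty$ by Lemma \ref{lem:atom}. Otherwise $K$ is infinite, and $K-K$ contains arbitrarily small $a>0$. Fix $r>0$ with $\omega(r)\le1/4$. We claim that $ja\in K-K$ for all integers $j\ge1$ with $ja\le r$. Indeed, if this holds for $j-1$, then $v(ja)\le1/4+1/4$ by (\ref{imp1}), and (\ref{imp2}) applies. Since $K-K$ is closed and symmetric, it contains $[-r,r]$. By (\ref{imp1}), $v(a)\to0$ as $a\to0$. The law of $X+\sigma G$ then tends to $\mu$ in total variation, so $\mu$ has a density.
\end{proof}

\begin{theorem}\label{th:main}
(a) Suppose that the strong sources have a common non-Gaussian law. Then infomax is stable if and only if this law is not a discrete law of finite entropy.

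(b) Suppose that each strong source has either a density or at least one atom. Then infomax fails to be stable if and only if one source has $H<\infty$ and another one has an atom.
\end{theorem}

\begin{proof}
If one source has $H<\infty$ and another has an atom, the second absorbs the first and has $d<1$. Theorem \ref{th:criterion}(b) then gives instability, in both (a) and (b). In the remaining cases every absorbing source has a density, by Lemma \ref{lem:pure} for (a) and by Lemma \ref{lem:atom} for (b). Theorem \ref{th:criterion}(a) then applies.
\end{proof}

\subsection{Discussion}

A source of dimension less than $1$ does not hide a small noise. Mixing the channels so as to cancel most of that noise lowers the entropy of an output by an amount which does not vanish with $\eps$. The price is that other strong sources enter this output. For sparse sources, made of an atom at zero and a continuous part, the price is infinite, and infomax is stable. For discrete sources of finite entropy it is finite, and infomax may pay it.

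\section{The optimal couplings at order $\eps^2$}
\label{sec:bias}

The Fisher information of a variable $X$ is
\begin{equation}
F(X)=\sup_{\phi\in C_c^\infty}\big\{2\E\phi'(X)-\E\phi(X)^2\big\}.
\label{fisher}
\end{equation}
It is finite exactly when $X$ has a density $\rho$ with $\sqrt\rho$ in the Sobolev space $H^1$. In that case $F(X)=\E\psi_X(X)^2=4\|(\sqrt\rho)'\|_2^2$, where $\psi_X=-\rho'/\rho$ is the score \cite{huber}. We put $F_\alpha=F(s_\alpha)\in[1,\infty]$. The value $1$ characterizes the Gaussian, so $F_\alpha F_\beta>1$ for $\alpha\neq\beta$.

When infomax separates, we order and rescale the rows so that $W_\eps=\Id+\Theta$, where $\Theta\to0$ has zero diagonal.

\begin{theorem}\label{th:bias}
Let $s$ and $t$ have finite fourth moments, and assume one of the following:
\begin{itemize}
\item[(F)] all $F_\alpha$ are finite (the weak sources need not be regular);
\item[(G)] $t$ is Gaussian, $B$ is positive definite, infomax separates, and each strong source satisfies Cram\'er's condition $\limsup_{k\to\infty}|\E e^{iks_\alpha}|<1$.
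\end{itemize}
Then, for $\alpha\ne\beta$ and with the convention $1/\infty=0$,
\begin{equation}
\Theta_{\alpha\beta}=-\eps^2B_{\alpha\beta}\,\frac{1-1/F_\alpha}{1-1/(F_\alpha F_\beta)}+o(\eps^2).
\label{bias}
\end{equation}
\end{theorem}

Under (F) the densities are bounded, so infomax separates by section \ref{sec:model}. In (G), the last two conditions hold for all sources with densities, and for all mixtures of atoms with a nonzero absolutely continuous part. This follows from Theorem \ref{th:main}(b) and the Riemann--Lebesgue lemma.

\subsection{Reduction to a single output}

For a vector $\theta$ whose component $\alpha$ is zero, put $L_\alpha(\theta)=h(Y_\alpha+\theta\cdot Y)-h(Y_\alpha)$. Let $\Theta_\alpha$ be the rows of $\Theta$. By (\ref{Rh}),
\begin{equation}
R\big((\Id+\Theta)Y\big)-R(Y)=\sum_\alpha L_\alpha(\Theta_\alpha)+\sum_{\alpha<\beta}\Theta_{\alpha\beta}\Theta_{\beta\alpha}+O(|\Theta|^3).
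\label{expand}
\end{equation}
In the next two subsections we find finite numbers $F^\eps_\alpha\to F_\alpha$ such that, along any sequence with $\eps\to0$ and $\theta\to0$,
\begin{align}
L_\alpha(\theta)=F^\eps_\alpha\big[\tfrac12|\theta|^2+\eps^2\,\theta\cdot Be_\alpha+o(\eps^4)\big]&\qquad\mbox{if }\theta=O(\eps^2),\label{E1}\\
\liminf L_\alpha(\theta)/|\theta|^2\ge F_\alpha/2&\qquad\mbox{if }|\theta|/\eps^2\to\infty.\label{E2}
\end{align}
Let us deduce the theorem from these two estimates.

Suppose first that $|\Theta|/\eps^2\to\infty$ along a subsequence. We may assume that each row either is $O(\eps^2)$ or satisfies $|\Theta_\alpha|/\eps^2\to\infty$. Setting the rows of the second kind to zero cannot decrease (\ref{expand}). Choose finite $0<F'_\alpha<F_\alpha$ with $F'_\alpha F'_\beta>1$ for $\alpha\ne\beta$. By (\ref{E2}), and since the rows of the first kind are $o(|\Theta|)$,
\[
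\tfrac12\sum_\alpha F'_\alpha|\Theta_\alpha|^2+\sum_{\alpha<\beta}\Theta_{\alpha\beta}\Theta_{\beta\alpha}\le o(|\Theta|^2).
\]
The left side is a positive definite quadratic form, so this is impossible. Hence $\Theta=O(\eps^2)$.

Let now $X$ be a limit point of $\Theta/\eps^2$. Each row of $\Theta$ is optimal given the others. Dividing (\ref{expand}) by $\eps^4F_\alpha^\eps$ and using (\ref{E1}), we see that the row $X_\alpha$ minimizes
\[
y\mapsto\tfrac12|y|^2+y\cdot Be_\alpha+\sum_{\beta\ne\alpha}y_\beta X_{\beta\alpha}/F_\alpha
\]
among the vectors with $y_\alpha=0$. Thus $X_{\alpha\beta}+B_{\alpha\beta}+X_{\beta\alpha}/F_\alpha=0$ for all $\alpha\ne\beta$. The unique solution is the coefficient of $\eps^2$ in (\ref{bias}).

\subsection{Sources with finite Fisher information}

Here we need a version, under minimal smoothness, of the expansions of \cite{pham}.

\begin{lemma}\label{lem:score}
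Let $F(X)<\infty$, and let $V$ be the sum of $X$ and of an independent variable tending to $0$ in $L^2$. Let $(\xi,\zeta)$ be centred, independent of $V$, and dominated by a fixed variable with a finite fourth moment. If $U=V+\delta\xi$ with $\delta\to0$, then
\[
\E[\psi_U(U)\,\zeta]=\delta\,F(X)\,\E[\xi\zeta]+o(\delta).
\]
\end{lemma}

\begin{proof}
Let $g_0,g,\bar g$ be the square roots of the densities of $X,V,U$. Both $g$ and $\bar g$ tend to $g_0$ in $L^2$. Since $F(U)\le F(V)\le F(X)$, they also converge in $H^1$. Put $g_\xi=g(\cdot-\delta\xi)$, so that $\bar g^2=\E g_\xi^2$. As $\E\zeta=0$,
\begin{equation}
\E[\psi_U(U)\zeta]=\E\int\big[\zeta\,(g_\xi-\bar g)\big]\,\big[\psi_U\,(g_\xi+\bar g)\big]\,du .
\label{twobr}
\end{equation}
We study both brackets in $L^2(du\otimes\mathbb P)$.

We have $\psi_U\bar g=-2\bar g'$. Since $\psi_U(U)=\E[\psi_V(V)\,|\,U]$, the squared norm of $\psi_Ug_\xi+2g'_\xi$ equals $F(V)-F(U)$, which tends to $0$. So the second bracket tends to $-4g_0'$.

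Next, $(g_\xi-g)/\delta=-\xi\int_0^1g'(\cdot-r\delta\xi)\,dr$. By dominated convergence $(g_\xi-g)/\delta+\xi g_0'\to0$, and this remains true after multiplication by $\zeta$. Consequently $\|\E g_\xi-g\|_2=o(\delta)$, and the standard deviation $\varsigma(u)$ of $g_\xi(u)$ satisfies $\varsigma/\delta-\|\xi\|_2|g_0'|\to0$ in $L^2$. Now
\[
0\le\bar g-\E g_\xi\le\varsigma\cdot(\varsigma/\bar g).
\]
The ratio $\varsigma/\bar g$ is at most $1$ and tends to $0$ locally in measure on $\{g_0>0\}$. Outside this set $g_0'=0$ almost everywhere. Thus $\|\bar g-g\|_2=o(\delta)$, and the first bracket is $-\delta\xi\zeta g_0'+o(\delta)$. Substituting in (\ref{twobr}) gives the lemma.
\end{proof}

Assume (F), and put $U_r=Y_\alpha+r\,\theta\cdot Y+\sigma G$, with $0\le r\le1$ and $0<\sigma\le\eps$. The Gaussian term allows differentiation under the integral, which gives
\[
\frac{d}{dr}h(U_r)=\E[\psi_{U_r}(U_r)\,\theta\cdot s]+\eps\,\E[\psi_{U_r}(U_r)\,\theta\cdot w].
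\]
We apply Lemma \ref{lem:score} with $X=s_\alpha$ to each term. For the first, $\xi=\zeta=\theta\cdot s/|\theta|$ and $\delta=r|\theta|$. For the second, $\xi=(e_\alpha+r\theta)\cdot w$, $\zeta=\theta\cdot w/|\theta|$ and $\delta=\eps$. The lemma holds along arbitrary sequences, so the errors are uniform in $r$ and $\sigma$. Integrating over $r$ and letting $\sigma\to0$ by (R5), we get
\[
L_\alpha(\theta)=F_\alpha\big[\tfrac12|\theta|^2+\eps^2\theta\cdot Be_\alpha\big]+o(|\theta|^2+\eps^2|\theta|).
\]
This gives both (\ref{E1}) and (\ref{E2}), with $F^\eps_\alpha=F_\alpha$.

\subsection{Rough sources}

Assume now (G). Let $\tau$ and $\tau'$ be the variances of the Gaussian noises $\eps w_\alpha$ and $\eps(e_\alpha+\theta)\cdot w$. Both are of order $\eps^2$, and
\[
\tau'-\tau=2\eps^2\theta\cdot Be_\alpha+o(\eps^2|\theta|).
\]
The function $\mathcal F(u)=F(s_\alpha+\sqrt uG)$ is nonincreasing and tends to $F_\alpha$ as $u\to0$. We take $F_\alpha^\eps=\mathcal F(\tau)$. Put
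\[
T=\theta\cdot s/|\theta|,\qquad Z=s_\alpha/\sqrt{\tau'}+G,\qquad\delta=|\theta|/\sqrt{\tau'} .
\]
The variable $T$ is independent of $Z$, has unit variance, and is dominated by $|s|$. By de Bruijn's identity,
\begin{equation}
L_\alpha(\theta)=\frac12\int_\tau^{\tau'}\mathcal F(u)\,du+\Delta,\qquad\Delta=I(T;Z+\delta T).
\label{split}
\end{equation}

\paragraph{The density of $Z$.}
Call it $p$, and let $x=F(Z)=\tau'\mathcal F(\tau')$. Then $\tau'/(1+\tau')\le x\le1$. Define
\[
\ell_n=(-1)^np^{(n)}/p=\E[\mathrm{He}_n(G)\,|\,Z=\cdot\,],\qquad
\kappa=\|\ell_1\|_4^2+\sum_{n\ge2}\|\ell_n\|_2/n!\,,
\]
where $\mathrm{He}_n$ are the Hermite polynomials and the norms of $\ell_n$ are taken under $p$. We have $\|\ell_1\|_2^2=x$ and $\|\ell_n\|_q\le\|\mathrm{He}_n(G)\|_q$. In particular $\|\ell_n\|_2\le\sqrt{n!}$, so $\kappa$ is bounded.

Moreover $\kappa\to0$ whenever $x\to0$. Indeed $\int|p'|\le\sqrt x$, and Landau's inequality $(\int|f'|)^2\le4\int|f|\int|f''|$ gives by induction $\|\ell_n\|_1=\int|p^{(n)}|\to0$ for all $n\geq1$. One concludes by interpolation with the bounded $L^8$ norms. Since $\eps/\sqrt x$ is bounded, and tends to $0$ when $x$ stays away from $0$, we have in all cases
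\begin{equation}
\kappa\,\eps/\sqrt x\to0 .
\label{small}
\end{equation}
The same is true with $\tau'$ replaced by any variance of order $\eps^2$.

\paragraph{Proof of (\ref{E1}).}
Here $\delta=O(\eps)$. Let $p_a=p(\cdot-a)$ and $\mathcal K(a)=D(p_a\|p)$. Data processing gives $\mathcal K(a)\le a^2/2$. Also $p_a/p=\sum_{n\ge0}a^n\ell_n/n!$ and $\mathcal K'(a)=\int\ell_1p_a$. Therefore
\[
|\mathcal K(a)-xa^2/2|\le\kappa\sqrt x\,|a|^3\qquad\mbox{for }|a|\le1 .
\]
If $q$ is the density of $Z+\delta T$, then $\Delta=\E\,\mathcal K(\delta T)-D(q\|p)$.

Let $\Omega$ be the event $|\delta T|>1$. The fourth moment assumption gives $\E[(\delta T)^2;\Omega]=o(\delta^4)$. Let $q_0$ be the density of $Z+\delta T$ conditioned on the complement of $\Omega$. The series for $p_a/p$ gives $\|q_0/p-1\|_2=O(\kappa\delta^2)+o(\delta^4)$. By convexity,
\[
D(q\|p)\le\|q_0/p-1\|_2^2+\E[\mathcal K(\delta T);\Omega].
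\]
Collecting these bounds and using (\ref{small}),
\[
\Delta=\tfrac12x\delta^2+O(\kappa\sqrt x\,\eps^3+\kappa^2\eps^4)+o(\eps^4)
=\mathcal F(\tau')\big[\tfrac12|\theta|^2+o(\eps^4)\big].
\]

It remains to check that $\mathcal F(u)/\mathcal F(\tau)\to1$ for $u$ between $\tau$ and $\tau'$. The derivative of the Fisher information along the heat flow \cite{mckean} is $\mathcal F'(u)=-u^{-2}\|\ell_2-\ell_1^2\|_2^2$, all quantities being now taken at variance $u$. Hence $|(\ln\mathcal F)'(u)|\le4\kappa^2/(ux)$, which is $o(\eps^{-4})$ by (\ref{small}). As $\tau'-\tau=O(\eps^4)$, the claim follows, and (\ref{split}) gives (\ref{E1}).

\paragraph{Proof of (\ref{E2}).}
We use the Donsker--Varadhan inequality
\begin{equation}
I(U;V)\ge\E f(U,V)-\ln\E_\otimes\,e^{f(U,V)},
\label{DV}
\end{equation}
where $\E_\otimes$ refers to the product of the marginals. Let $U=s_\alpha+\sqrt{\tau'}G+|\theta|T$, so that $\Delta=I(U;T)$. Let $\tilde T$ be $T$ truncated at a fixed level and recentred, and take $f=|\theta|\,\tilde T\phi(U)$ with $\phi\in C_c^\infty$. A Taylor expansion gives
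\[
\Delta/|\theta|^2\ge\E[\tilde TT]\,\E\phi'(s_\alpha)-\tfrac12\E[\tilde T^2]\,\E\phi(s_\alpha)^2+o(1).
\]
Removing the truncation and using (\ref{fisher}),
\begin{equation}
\liminf\Delta/|\theta|^2\ge F_\alpha/2 .
\label{low1}
\end{equation}
Since $\mathcal F$ is nonincreasing, the integral in (\ref{split}) is at least $-C|\theta|x$. It is thus enough to show that $|\theta|x=o(\Delta)$.

Let $g=\sqrt p$, with unitary Fourier transform $\hat g$. Mutual information dominates the squared Hellinger distance to the product law, so
\[
\Delta\ge\int\operatorname{Var}\big[g(u-\delta T)\big]\,du=\int|\hat g(k)|^2\big(1-|\E e^{i\delta kT}|^2\big)\,dk .
\]
Some source enters $T$ with a coefficient of modulus at least $m^{-1/2}$. Cram\'er's condition then gives $1-|\E e^{ikT}|^2\ge c\,k^2/(1+k^2)$, with $c>0$ independent of $\theta$. Also $\|g'\|_2^2=x/4$, and $g''/g=\ell_2/2-\ell_1^2/4$ gives $\|g''\|_2\le\kappa$. By the Cauchy--Schwarz inequality,
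\[
\Delta\ge\frac{c\,\delta^2\|g'\|_2^4}{\|g'\|_2^2+\delta^2\|g''\|_2^2}\ge c'\min\big(\delta^2x,\;x^2/\kappa^2\big).
\]
Passing to subsequences, there are three cases.
\begin{itemize}
\item The minimum is $\delta^2x$. Then $\Delta/(|\theta|x)\ge c'|\theta|/\tau'\to\infty$.
\item The minimum is $x^2/\kappa^2$, and $x$ stays away from $0$. Then so does $\Delta$, while $|\theta|x\to0$.
\item The minimum is $x^2/\kappa^2$, and $x\to0$. Taking the geometric mean with the bound $\Delta\ge|\theta|^2/4$ from (\ref{low1}) gives $\Delta\ge c''|\theta|x/\kappa$, and $\kappa\to0$.
\end{itemize}
This proves (\ref{E2}) and completes the proof of Theorem \ref{th:bias}.

\subsection{Discussion}

The best linear estimate of $s$ from $Y$ is given by the Wiener filter, whose off-diagonal entries are $-\eps^2B_{\alpha\beta}+o(\eps^2)$. The fraction in (\ref{bias}) lies between $0$ and $1$. At this order, each infomax coupling thus lies between that of the exact inverse of the mixture and that of the Wiener filter. Under (G), a source of infinite Fisher information, for instance a uniform or a sparse one, is extracted by its Wiener filter up to $o(\eps^2)$, although the network has no model of the noise.

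\section{The residual redundancy}
\label{sec:red}

We turn to the information lost because of the weak sources, which is $R(W_\eps Y)$. In this section the weak sources need be neither Gaussian nor regular.

\begin{theorem}\label{th:red}
(a) Suppose that all $F_\alpha$ are finite, that $s$ has finite fourth moments, and that $t$ has moments of all orders. Then
\begin{equation}
\lim_{\eps\to0}\frac{R(W_\eps Y)}{\eps^4}=\frac12\sum_{\alpha<\beta}B_{\alpha\beta}^2\,\frac{(F_\alpha-1)(F_\beta-1)}{1-1/(F_\alpha F_\beta)} .
\label{eps4}
\end{equation}

(b) Suppose that $F_\alpha=\infty$, and that $B_{\alpha\beta}\neq0$ for some other source $s_\beta$ which is not Gaussian. Then $R(W_\eps Y)/\eps^4\to\infty$.
\end{theorem}

\begin{proof}[Proof of (a)]
Inserting (\ref{bias}) and (\ref{E1}) in (\ref{expand}) gives
\[
\frac{R(W_\eps Y)-R(Y)}{\eps^4}\to-\frac12\sum_{\alpha<\beta}B_{\alpha\beta}^2\frac{F_\alpha+F_\beta-2}{1-1/(F_\alpha F_\beta)} .
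\]
Since $R(Y)=\sum_\alpha I(Y_\alpha;Y_1,\dots,Y_{\alpha-1})$, it suffices to prove that
\begin{equation}
\eps^{-4}I(Y_\alpha;Y_1,\dots,Y_{\alpha-1})\to\frac12\sum_{\beta<\alpha}B_{\alpha\beta}^2F_\alpha F_\beta .
\label{pair}
\end{equation}

Label the two blocks in (\ref{pair}) by $i=1,2$. They are independent given $t$. Let $g_{i,t}$ be the square root of the conditional density of block $i$. It is a translate of $g_{i,0}$, which is a product of functions $r_\beta=\sqrt{\rho_\beta}\in H^1$. We have $|r_\beta(y-a)-r_\beta(y)|\le2|a|\,(r'_\beta)^*(y)$, where the Hardy--Littlewood maximal function $(r'_\beta)^*$ is in $L^2$. Hence $|g_{i,t}-g_{i,0}|$ is at most $\eps(1+|t|)^m$ times a fixed $L^2$ function. Put
\[
\pi(t)=(1+|t|)^{m+1},\qquad\Gamma_i(y)=\sup_t\frac{|g_{i,t}(y)-g_{i,0}(y)|}{\eps\,\pi(t)} .
\]
Then $\Gamma_i$ is dominated by a fixed $L^2$ function. It tends to $0$ almost everywhere on $\{g_{i,0}=0\}$, because the gradient of $g_{i,0}$ vanishes almost everywhere there.

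In what follows $\E$ is the average over $t$. Let $\bar g_i=(\E g_{i,t}^2)^{1/2}$, $a_i=g_{i,t}/\bar g_i$ and $\lambda_i=\eps\Gamma_i/\bar g_i$. Then $\E a_i^2=1$ and $|a_i-1|\le C\lambda_i\pi(t)$. The mutual information in (\ref{pair}) equals
\[
\int\bar g_1^2\,\bar g_2^2\;\Phi(\Lambda),\qquad\Lambda=\E[a_1^2a_2^2],\qquad\Phi(\Lambda)=\Lambda\ln\Lambda-\Lambda+1 .
\]

We claim that $\Phi(\Lambda)\le C\lambda_1^2\lambda_2^2$. If $\lambda_1\le1$, then
\[
|\Lambda-1|=\big|\E(a_1^2-1)(a_2^2-1)\big|\le C\lambda_1\lambda_2\,\E[\pi^3(a_2+1)]\le C'\lambda_1\lambda_2,
\]
and we use $\Phi(\Lambda)\le(\Lambda-1)^2$. The case $\lambda_2\le1$ is symmetric. If both $\lambda_i$ exceed $1$, then $\E a_i^4\le(\E a_i^2\,\E a_i^6)^{1/2}\le C\lambda_i^3$. So $\Lambda\le C(\lambda_1\lambda_2)^{3/2}$, and the claim follows again.

The integrand divided by $\eps^4$ is thus at most $C\Gamma_1^2\Gamma_2^2$. We may use dominated convergence, and the set where $g_{1,0}\,g_{2,0}=0$ does not contribute. At almost every other point, $(a_i^2-1)/\eps$ tends to the sum of $(At)_\beta\,\psi_{s_\beta}(y_\beta)$ over the indices of block $i$, and it is dominated by a multiple of $\pi(t)^2$. Hence
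\[
(\Lambda-1)/\eps^2\to\sum_{\beta<\alpha}B_{\alpha\beta}\,\psi_{s_\alpha}(y_\alpha)\,\psi_{s_\beta}(y_\beta).
\]
Since $\Phi(\Lambda)\sim(\Lambda-1)^2/2$ and the scores are centred, (\ref{pair}) follows.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $R(W_\eps Y)=O(\eps^4)$ along a sequence. By (R1) and (R4) we can write $W_\eps=\Id+\Theta$ with $\Theta\to0$. Put $U=W_\eps Y$. For $\phi\in C_c^\infty$ define the linear forms
\[
\mathcal A_j\phi=\E\phi'(s_j),\qquad\mathcal B_j\phi=\E[s_j\phi(s_j)] .
\]
Both are nonzero. By Stein's characterization of the Gaussian, they are linearly independent unless $s_j$ is Gaussian. For $j\neq k$ and $\phi,\chi\in C_c^\infty$,
\begin{equation}
\begin{split}
\Cov\big(\phi(U_j),\chi(U_k)\big)={}&\Theta_{jk}\,\mathcal A_j\phi\;\mathcal B_k\chi+\Theta_{kj}\,\mathcal B_j\phi\;\mathcal A_k\chi\\
&+\eps^2B_{jk}\,\mathcal A_j\phi\;\mathcal A_k\chi+o(|\Theta|+\eps^2).
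\end{split}
\label{cov}
\end{equation}
To see this, condition on $t$. A first order Taylor expansion in $\Theta$ of the conditional covariance gives the first two terms. The centred conditional mean of $\phi(U_j)$ is $\eps(At)_j\mathcal A_j\phi+o(\eps)$ in $L^2$, and similarly for $\chi(U_k)$, which gives the third.

By Pinsker's inequality the covariance (\ref{cov}) is $O(\eps^2)$. If $|\Theta|/\eps^2$ were unbounded, a limit point $X\neq0$ of $\Theta/|\Theta|$ would satisfy
\[
X_{jk}\,\mathcal A_j\otimes\mathcal B_k+X_{kj}\,\mathcal B_j\otimes\mathcal A_k=0\qquad\mbox{for all }j\ne k .
\]
As one of $s_j,s_k$ is not Gaussian, this forces $X=0$. Hence $\Theta=O(\eps^2)$.

Now take $\phi,\chi$ with $\mathcal B_\alpha\phi=\mathcal B_\beta\chi=0$. Apply (\ref{DV}) with $f$ equal to $\eps^2$ times the product of the centred variables $\phi(U_\alpha)$ and $\chi(U_\beta)$. Since $R(U)\ge I(U_\alpha;U_\beta)$, we obtain from (\ref{cov})
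\[
\liminf R(U)/\eps^4\ge B_{\alpha\beta}\,\mathcal A_\alpha\phi\;\mathcal A_\beta\chi-\tfrac12\E\phi(s_\alpha)^2\,\E\chi(s_\beta)^2 .
\]
As $s_\beta$ is not Gaussian, we can fix such a $\chi$ with $B_{\alpha\beta}\mathcal A_\beta\chi>0$. As $F_\alpha=\infty$, there are functions $\phi_n$ with $\E\phi_n(s_\alpha)^2\le1$ and $\mathcal A_\alpha\phi_n\to\infty$. They satisfy $|\mathcal B_\alpha\phi_n|\le1$, so subtracting bounded multiples of a fixed function makes $\mathcal B_\alpha\phi_n=0$. The right side is then unbounded, a contradiction.
\end{proof}

\section{The case of discrete sources}
\label{sec:discrete}

We now show what infomax extracts when it is unstable. Let the strong sources take finitely many values, and let the weak sources be regular. Conditioning on $s$ in each term of (\ref{Rh}) gives
\begin{equation}
R(WY)=R(Ww)+\sum_iI\big(s;(WY)_i\big)-I(s;Y).
\label{disc}
\end{equation}
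The first term is the redundancy of the weak sources alone, and it does not depend on their amplitude. The last one does not depend on $W$.

\subsection{Two binary sources}

Let $s_1,s_2=\pm1$. Let $w$ be Gaussian, with $B_{11}=B_{22}$ and correlation coefficient $r\in(0,1)$. We have $I(s;(WY)_i)\le H((Ws)_i)$, and (R1) gives the matching lower bound along any convergent sequence of matrices. Hence every limit point of $W_\eps$ minimizes
\[
R(WAt)+H\big((Ws)_1\big)+H\big((Ws)_2\big)-2\ln2 .
\]
An output has entropy $\ln2$ if it is a source, $\frac32\ln2$ if it is proportional to $s_1\pm s_2$, and $2\ln2$ otherwise. The values of the criterion are:
\begin{center}
\begin{tabular}{ll}
outputs & value\\ \hline
$(s_1,\;s_2)$ & $-\frac12\ln(1-r^2)$\\
$(s_1,\;s_1-s_2)$ or $(s_2,\;s_1-s_2)$ & $\frac12\ln\frac4{1+r}$, which is less than $\ln2$\\
any other pair & at least $\ln2$
\end{tabular}
\end{center}
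Infomax therefore separates if $r<3/4$. If $r>3/4$ it returns one source and the difference of the two. Negative $r$ is treated by changing the sign of $s_2$.

Consider two sensors with white Gaussian noise, and mixing vectors of equal length at an angle $\varphi$. Then $B$ is proportional to $(M^TM)^{-1}$ and $|r|=|\cos\varphi|$. Separation fails for $\varphi<\arccos(3/4)\approx41.4^\circ$, at arbitrarily small noise.

\subsection{Extraction of the weak sources}

With non-Gaussian weak sources, the roles of the two kinds of sources can be reversed.

\begin{theorem}\label{th:capture}
Let the strong sources take finitely many values. Let $A$ be an invertible $m\times m$ matrix such that each row of $A^{-1}$, seen as a linear form, is one-to-one on the support of $s$ (this holds for almost every $A$). Then there are $m$ independent weak sources with a common smooth density such that, for any $A_\eps\to A$, the infomax solution $W_\eps$ tends to $A^{-1}$ up to the order and scale of the rows.
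\end{theorem}

The limiting matrix gives the outputs $A^{-1}s+\eps t$ at first order. Each of them contains a single weak source, and a mixture of all the strong ones.

\begin{proof}
Let $u_1,\dots,u_m$ be independent, each being $0$ with probability $1/2$ and otherwise a centred Gaussian of variance $2$. Put $t=(u+\sigma G)/\sqrt{1+\sigma^2}$. By Lemmas \ref{lem:atom} and \ref{lem:finite}, $R(Vu)=\infty$ for every matrix $V\notin\Per$ with unit rows. By (R1) and compactness, the set of those $V$ with $R(Vt)\le mH(s)$ shrinks to $\Per$ as $\sigma\to0$.

Comparing $W_\eps$ with $A_\eps^{-1}$ in (\ref{disc}) gives
\begin{equation}
R(W_\eps A_\eps t)\le\sum_i\big[H(s)-I\big(s;(W_\eps Y)_i\big)\big]\le mH(s).
\label{cap}
\end{equation}
Fix $\sigma$ small enough. Then, for small $\eps$, the rows of $W_\eps$ are close in direction to those of $A^{-1}$. They thus lie in a fixed compact set of linear forms that are one-to-one on the finite support of $s$. So $s$ can be decoded from each output with vanishing probability of error. By Fano's inequality the middle term of (\ref{cap}) tends to $0$. We conclude by (R1) and by (R4) applied to the non-Gaussian sources $t$.
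\end{proof}

\section{Concluding remarks}

We have examined whether weak sources can be treated as a negligible noise when BSS is performed by infomax. For regular weak sources the answer depends on the fine structure of the strong ones. It is positive whenever they have densities. When they have a common non-Gaussian law, it is negative exactly for discrete laws of finite entropy. With finitely valued sources, an arbitrarily weak part of the signal can even determine the solution entirely.

The expansion of \cite{nka} is justified, under moment assumptions, as soon as the Fisher informations are finite, and (\ref{bias}) and (\ref{eps4}) supply its leading coefficients. These depend on the weak sources only through their covariance. For rougher sources the $\eps^4$ law breaks down, while under (G) the couplings still move only at order $\eps^2$.

All our results concern the global optimum for the true distribution of the data, and not a particular algorithm or a finite sample. Two cases remain open. For sources with different laws, Theorem \ref{th:criterion} does not cover an absorbing source which has full dimension but no density. And we have not determined the correction to the couplings when a source of infinite Fisher information is combined with non-Gaussian weak sources, or with a strong source violating Cram\'er's condition.

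\end{document}
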